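# Optimal quantum search with partial credit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We optimize quantum causal networks that search a list of $K\ge4$ items, exactly one of them marked, when the answers are graded by an arbitrary score. We show that the number of queries needed to generate any prescribed distribution of answers equals, up to an additive logarithmic term, the duration of the fastest matrix-valued path obeying a speed limit. The speed limit is a bound on a max relative entropy. The result covers every prior, every finite set of answers, and every error level, including zero. For tests with a symmetry acting transitively on the items, we find the fastest paths explicitly, leaving only an optimization over the endpoint. We then study the test of Chiribella and Ebler, whose score decreases linearly with the distance from the marked item. For long lists, Grover's algorithm is suboptimal at every budget $t\sqrt K$ with $0<t<\pi/4$, and we determine the optimal score asymptotically at both ends of this range.

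## 1 Introduction

Unstructured search is one of the few quantum tasks whose cost is known exactly. Grover's algorithm [1] finds a marked item among $K$ with about $\frac\pi4\sqrt K$ queries, and Zalka [2] proved that its success probability is optimal up to that number of queries. This optimality concerns one way of grading the output, in which all wrong answers are equally bad.

A different grading appears in the work of Chiribella and Ebler on the optimization of quantum networks [3, Section 2.5]. To explain what it means to test a network, they consider a computer meant to run Grover's algorithm and award it the score $1-|x-y|/K$ when it answers $y$ and the marked item is $x$. The example is not optimized there. Would Grover's algorithm get the best mark in this test? More generally, what is the best search network for a given score?

Some special scores have been studied. Montanaro [4] and He, Zhang, and Sun [5] treated exact identification with a non-uniform prior. Grover and Radhakrishnan [6] introduced partial search, in which only the block containing the item is required. Korepin [7] optimized their algorithm, and Zhang *et al.* [8] used optimal control to show its asymptotic optimality among sequences of global and local Grover iterations.

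There are also general methods. The semidefinite programs of Ref. [3] and of Barnum, Saks, and Szegedy [9] are exact, but they grow with the number of queries. The adversary method determines bounded-error query complexity up to multiplicative factors [10], and is exact for a different, Las Vegas, measure of cost [11]. Grover's algorithm was described as a geodesic by Miyake and Wadati [12]. Closest to our approach is the work of Mochon [13], who turned continuous-time oracle problems into shortest-path problems. His lengths give lower bounds on discrete queries, but for search they fall short by a factor $\pi/2$.

In this paper we construct a shortest-path problem that captures discrete queries up to an *additive* logarithmic term, for every test with one marked item and $K\ge4$. The correspondence is constructive in both directions. For tests with a transitive symmetry, the fastest paths are obtained by moving the singular values of a matrix at a common speed. Applied to the test of Ref. [3] on long lists, the method shows that a small budget buys twice the improvement given by Grover's algorithm, and that near $\frac\pi4\sqrt K$ queries Grover's loss exceeds the optimum by a diverging factor.

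Section 2 sets up the problem. Section 3 states the main theorem, and Section 4 treats symmetric tests. Applications are given in Section 5 and conclusions in Section 6. The longer proofs are in the appendices.

## 2 The framework of search tests

### 2.1 Networks and scores

The marked item $x\in\{1,\dots,K\}$ is encoded in the gate
$$U_x=2|x\rangle\langle x|-I$$
on $\mathbb C^K$. A *search network with $N$ queries* is a quantum causal network [3, 14] that uses $U_x$ $N$ times and returns an answer $y$ from a finite set $\mathsf Y$. Operations independent of $x$ are free. The network generates a conditional distribution $P(y|x)$. We write $Q(P)$ for the minimum number of queries that generate $P$ exactly.

A *test* consists of a prior $p(x)$ and a real score $\omega(x,y)$. We work with the shortfall from a perfect score,
$$\ell(x,y):=p(x)\Big[\max_{y'}\omega(x,y')-\omega(x,y)\Big]\ge0 .$$
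Maximizing the expected score is equivalent to finding the *minimum loss*
$$L_N:=\min_{P:\,Q(P)\le N}\ \sum_{x,y}\ell(x,y)P(y|x).$$

### 2.2 The max relative entropy

For positive matrices $M$ and $M'$, the max relative entropy [15] is
$$D_{\max}(M\|M'):=\log_2\inf\{c\ge0\mid M\le cM'\}.$$
For non-negative scores, Theorem 2 of Ref. [3] expresses the optimal score through a max relative entropy in dimension $|\mathsf Y|K^{2N}$. Below we use the same quantity for $K\times K$ matrices, as a measure of speed.

## 3 Optimizing search networks

### 3.1 The speed limit

**Definition 1.** A *configuration* is a real $|\mathsf Y|\times K$ matrix $A$ whose columns $A_x$ have norm at most one. We set
$$F(A):=\operatorname{diag}\big(1-\|A_x\|^2\big)_{x=1}^K .$$
A configuration is *blank* if all its columns equal the same unit vector.

A configuration describes a computer in the state
$$A_x\oplus\sqrt{1-\|A_x\|^2}\;|x\rangle. \tag{1}$$
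In the second branch the item has been found, and $F(A)$ lists the probabilities of this branch. In the first branch the computer has amplitude $A_{yx}$ for answering $y$.

**Definition 2.** A *search path* of duration $T$ is a Lipschitz family of configurations $A(t)$, $0\le t\le T$, such that $A(0)$ is blank and, almost everywhere,
$$\dot A^\top\dot A\le4F(A),\qquad\text{that is,}\qquad D_{\max}\big(\dot A^\top\dot A\,\big\|\,F(A)\big)\le2 . \tag{2}$$
The path *reaches* $P$ if $A_{yx}(T)^2\le P(y|x)$ for all $x,y$. We write $T(P)$ for the infimum of the durations of search paths reaching $P$.

For example, Grover's algorithm corresponds to $A_x(t)=\cos(2t/\sqrt K)\,e$ with a fixed unit vector $e$. This path arrives at $A=0$ at time $\frac\pi4\sqrt K$, and then reaches every $P$.

### 3.2 From networks to paths and back

**Theorem 1.** *Let $K\ge4$ and $N\ge1$, and let $P$ be any conditional distribution on a finite set of answers.*

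*(i) If $P$ is generated with $N$ queries, then a search path of duration $N+\frac14\ln N+2$ reaches $P$.*

*(ii) If a search path of duration at most $N-4\ln N-5$ reaches $P$, then $P$ can be generated exactly with $N$ queries.*

*In particular, with $T=T(P)$,*
$$T-\tfrac14\ln(T+2)-2\ \le\ Q(P)\ \le\ T+4\ln(T+2)+17 . \tag{3}$$

Appendices A and B contain the proof. The constants do not depend on $K$, $\mathsf Y$ or $P$. Since $P$ is generated exactly, the theorem applies equally to average-case, worst-case and zero-error requirements.

For a given test, define
$$\mathcal L(T):=\inf\sum_{x,y}\ell(x,y)A_{yx}(T)^2,$$
where the infimum runs over search paths of duration $T$.

**Corollary 1.** *For every test with $K\ge4$ and every $N\ge1$,*
$$\mathcal L\big(N+\tfrac14\ln N+2\big)\le L_N\le\mathcal L(N-4\ln N-5),$$
*where the upper bound requires its argument to be non-negative.*

*Proof.* The lower bound follows from (i), because $\ell\ge0$. For the upper bound, complete $A_{yx}(T)^2$ to a probability distribution by putting the missing weight on an answer with $\ell(x,y)=0$, and apply (ii). ∎

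Durations also obey an exact scaling law. Let $P^{(r)}$ be obtained from $P$ by replacing each item with $r$ items having the same distribution of answers.

**Corollary 2.** *One has $T(P^{(r)})=\sqrt r\,T(P)$. Hence, for every fixed $P$ and $r\to\infty$,*
$$Q(P^{(r)})=T(P)\sqrt r+O(\ln r).$$

The proof is in Appendix C. Every such family of problems therefore has a leading constant, and that constant is determined by the instance $r=1$.

## 4 The case of symmetric tests

Let a finite group $\mathsf G$ act on the answers, and act transitively on the items. A function of $(x,y)$ is *invariant* if it is unchanged under $(x,y)\mapsto(gx,gy)$.

For an invariant configuration $A$, the uniform unit vector $u\in\mathbb R^K$ is an eigenvector of $A^\top A$. Let $a_0$ be the corresponding singular value of $A/\sqrt K$, and let $a_1,\dots,a_{K-1}$ be its singular values on $u^\perp$, including zeros. We call $A$ *regular* if it is invariant and $a_k\le1-a_0$ for all $k\ge1$. For regular $A$, define
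$$\Theta(A):=\frac12\int_0^{1-a_0}\frac{d\tau}{\sqrt{1-(a_0+\tau)^2-\sum_{k\ge1}(a_k-\tau)_+^2}}\,, \tag{4}$$
where $z_+:=\max\{z,0\}$.

**Theorem 2.** *Suppose that $\mathsf G$ is transitive on the items. For every invariant distribution $P$,*
$$T(P)=\sqrt K\,\inf\big\{\Theta(A)\ \big|\ A\text{ regular},\ A_{yx}^2\le P(y|x)\ \ \forall x,y\big\}.$$
*For every invariant loss $\ell$,*
$$\mathcal L(t\sqrt K)=\inf\Big\{\sum_{x,y}\ell(x,y)A_{yx}^2\ \Big|\ A\text{ regular},\ \Theta(A)\le t\Big\}.$$

The proof, in Appendix D, gives a simple schedule. The uniform mode is reduced at full speed throughout. Each other mode stays at zero for as long as possible, and then grows at full speed so as to arrive at its final value just in time. The modes can move simultaneously because Eq. (2) bounds an operator norm. They are delayed because any weight placed in them is taken from the found branch, which sets the speed.

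For translation-invariant tests on $\mathbb Z_K$, one has $A_{yx}=f(y-x)/\sqrt K$, and the $a_k$ are the moduli of the Fourier coefficients of $f$. The optimization over networks becomes an optimization over one real function.

## 5 Applications

### 5.1 Locating an item with a linear score

We return to the test of Ref. [3], with uniform prior, answers $y\in\{1,\dots,K\}$, and score $1-|x-y|/K$. The optimal score is $1-L_N$.

As a benchmark, run Grover's algorithm with about $t\sqrt K$ queries, check its candidate with $O(1)$ more, and answer with the middle of the list if the check fails. As $K\to\infty$ the loss tends to $\frac14\cos^22t$.

**Proposition 1.** *For this test there is a continuous function $\lambda$ such that $L_N\to\lambda(t)$ whenever $K\to\infty$ and $N/\sqrt K\to t>0$. It satisfies*
$$\lambda(t)<\tfrac14\cos^22t\qquad(0<t<\pi/4), \tag{5}$$
$$\lambda(t)=\tfrac14-2t^2+O(t^3)\qquad(t\to0), \tag{6}$$
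$$\lambda\big(\tfrac\pi4-\epsilon\big)=(1+o(1))\,\frac{\epsilon^2}{\ln(1/\epsilon)}\qquad(\epsilon\to0^+). \tag{7}$$

The proof is in Appendix E. In the same two limits, the benchmark behaves as $\frac14-t^2$ and as $\epsilon^2$.

The two ends are attained by different strategies. For small $t$ it suffices to search near the ends of the list, where the default answer is worst. This is a weighted search of the kind used in Ref. [5]. Near $\pi/4$, our network follows Grover's algorithm almost to the end. It then gathers the remaining amplitude around the marked item, in a profile decaying like $1/|x-y|$.

### 5.2 Blocks and windows

Divide the list into $m$ equal blocks and ask for the block containing the marked item. As a check on Eq. (4), we recover the constant of Korepin's algorithm [7],
$$c_m=\frac12\arccos\sqrt{\frac{3m-4}{m(m-1)}}+\frac1{2\sqrt m}\arccos\frac{m-2}{2(m-1)} .$$
Now arrange the items on a cycle and allow the network to name *any* window of $K/m$ consecutive items. The item is located to the same precision, but at a strictly lower cost.

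**Proposition 2.** *Fix $m\ge2$ and let $K\to\infty$ through multiples of $m$. Naming the correct block with certainty takes $c_m\sqrt K+O(\ln K)$ queries. There is a constant $c_m'<c_m$ such that $c_m'\sqrt K+O(\ln K)$ queries suffice to name, with certainty, a window containing the marked item.*

The proof is in Appendix F.

## 6 Conclusions

For search with one marked item, the optimization over causal networks is equivalent, up to a logarithmic number of queries, to a shortest-path problem governed by a max relative entropy. Under a transitive symmetry the shortest paths are explicit. For the linear score of Ref. [3] we obtained a limiting curve and its behaviour at both ends, but we have no closed form for it in between.

Our results count queries only, and do not bound the other gates. We do not know whether the logarithmic terms in Theorem 1 can be replaced by constants, or whether networks with indefinite causal order obey the same speed limit.

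## Appendix A. Proof of Theorem 1(i)

### A.1 Preliminaries

In the proofs, the columns of a configuration may lie in any real Euclidean space. We use three elementary facts:

- The map $A\mapsto F(A)$ is concave.
- A search path can be prolonged by keeping it constant.
- Suppose that a path obeys
$$\dot A^\top\dot A\le4v(t)^2F(A), \tag{A.1}$$
with $v$ integrable, and positive and continuous in the interior of the interval. Then it obeys Eq. (2) in the time variable $\int^tv$, and has duration $\int v$.

**Lemma 1.** *Let $\Phi(t)$ be a search path with columns in an orthogonal sum $\bigoplus_y\mathcal H_y$, with projectors $\Pi_y$. There is a search path $A(t)$ of the same duration, with rows labelled by $y$, such that $A_{yx}^2\le\|\Pi_y\Phi_x\|^2$.*

*Proof.* Let $\psi$ be the common initial column. Put $e_y=\Pi_y\psi/\|\Pi_y\psi\|$, with $e_y=0$ if $\Pi_y\psi=0$. The map $J\phi=(\langle e_y,\phi\rangle)_y$ is a contraction, and $\|J\psi\|=1$. Hence $A=J\Phi$ starts from a blank configuration and satisfies
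$$\dot A^\top\dot A\le\dot\Phi^\top\dot\Phi\le4F(\Phi)\le4F(A).$$
The bound on the entries is the Cauchy–Schwarz inequality. ∎

### A.2 Smoothing a network

Dilate the network to a unitary circuit with a final projective measurement $\{\Pi_y\}$. Replace $U_x$ by $-U_x$, and commute all the fixed unitaries to the beginning. The states then evolve as
$$\psi_{n+1,x}=(I-2E_{n,x})\psi_{n,x},\qquad n=0,\dots,R,\qquad R:=N-1.$$
Here $\psi_{0,x}$ is independent of $x$, and for each $n$ the $E_{n,x}$ are mutually orthogonal projectors. We regard the Hilbert space as real, with inner product $\operatorname{Re}\langle\cdot|\cdot\rangle$.

Let $V_n$ have columns $-E_{n,x}\psi_{n,x}$, and let $M_n$ have columns $(I-E_{n,x})\psi_{n,x}$. The states before and after this query are the columns of $M_n-V_n$ and $M_n+V_n$. Orthogonality of the projectors gives
$$V_n^\top V_n=F(M_n),\qquad M_{n+1}-M_n=V_n+V_{n+1}.$$

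We join the midpoints $M_n$ by the Bernstein polynomial
$$\Phi(t)=\sum_{n=0}^Rg_n(t)M_n,\qquad g_n(t)=\binom Rnt^n(1-t)^{R-n},\qquad0\le t\le1 .$$
Differentiation gives
$$\dot\Phi=\sum_ng_n\kappa_nV_n,\qquad \kappa_n=\frac nt+\frac{R-n}{1-t}.$$
By Cauchy–Schwarz and the concavity of $F$,
$$\dot\Phi^\top\dot\Phi\le\Big(\sum_ng_n\kappa_n^2\Big)\sum_ng_nF(M_n)\le\Big(\sum_ng_n\kappa_n^2\Big)F(\Phi).$$
The mean and variance of the binomial distribution then show that Eq. (A.1) holds with
$$v(t)^2=R^2+\frac{R(1-2t)^2}{4t(1-t)} .$$

For $R\ge1$ and $t\le\frac12$ we have $v\le R+\min\{\sqrt{R/(4t)},\,1/(8t)\}$. Splitting the integral at $t=1/(16R)$ and using the symmetry $t\leftrightarrow1-t$, we obtain
$$\int_0^1v\le R+\tfrac12+\tfrac14\ln(8R).$$
For $R=0$ this part of the path is absent.

It remains to attach the two ends. We have $F(M_n+sV_n)=(1-s^2)V_n^\top V_n$. The segments from $M_0-V_0$ to $M_0$ and from $M_R$ to $M_R+V_R$ therefore each take time $\int_0^1ds/(2\sqrt{1-s^2})=\pi/4$.

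The total duration is less than $N+\frac14\ln N+2$. The path ends at the final states of the network, so Lemma 1 turns it into a search path reaching $P$. ∎

## Appendix B. Proof of Theorem 1(ii)

### B.1 What one query can do

We spend the first query on finding an unmarked item. Let $|s\rangle=\frac12\sum_{i=1}^4|i\rangle$. The vectors $U_i|s\rangle$, $i\le4$, form an orthonormal basis of the span of $|1\rangle,\dots,|4\rangle$. Measure $U_x|s\rangle$ in this basis. If the outcome is $j$, then every $z\in\{1,2,3,4\}\setminus\{j\}$ is certainly unmarked. From now on, one such $z$ is known.

**Lemma 2.** *Let $\psi_x$ and $\psi'_x$ be real unit vectors whose differences $d_x=\psi'_x-\psi_x$ are mutually orthogonal. Then one query transforms $\psi_x$ into $\psi_x'$ for every $x\ne z$.*

*Proof.* Let $E_x$ project onto the span of $d_x$, and define the isometry
$$W=\sum_i|i\rangle\otimes E_i+|z\rangle\otimes\Big(I-\sum_iE_i\Big).$$
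For $x\ne z$ we have $(-U_x\otimes I)W=W(I-2E_x)$, so one query implements $I-2E_x$. Since $\langle d_x,\psi_x\rangle=-\|d_x\|^2/2$, this reflection sends $\psi_x$ to $\psi'_x$. ∎

We say that the network *holds* $A$ if its pure states have Gram matrix $A^\top A+F(A)$, as the states (1) do. Families with the same Gram matrix are related by an isometry, which costs no queries.

**Lemma 3.** *Let $A,A'$ be configurations. Put $\Delta=A'-A$, $B=F(A)^{1/2}$ and $B'=F(A')^{1/2}$. A network holding $A$ can be made to hold $A'$*

*(a) with one query, if $\Delta^\top\Delta\le4BB'$;*

*(b) with two queries, if $\Delta^\top\Delta\le B^2+B'^2$.*

*Proof.* Write $b_x,b_x'$ for the diagonal entries of $B,B'$. We use the representatives
$$\psi_x=A_x\oplus b_xf_x,\qquad\psi_x'=A'_x\oplus b'_xf'_x,$$
where $(f_x)$ and $(f_x')$ are orthonormal families to be chosen. Put $d_x=\psi'_x-\psi_x$.

(a) If $b_xb_x'=0$, the hypothesis gives $\Delta_x=0$. Then $b_x=b'_x=0$ and $d_x=0$, so such items may be ignored. On the others, define
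$$\mathcal S(Z)_{ij}=\frac{Z_{ij}}{b_ib'_j+b'_ib_j}.$$
This map preserves positivity by the Schur product theorem, because
$$\frac1{b_ib'_j+b'_ib_j}=\int_0^\infty\frac{e^{-sb_i'/b_i}}{b_i}\,\frac{e^{-sb'_j/b_j}}{b_j}\,ds$$
is a Gram matrix. Moreover, $\mathcal S(2BB')=I$.

The hypothesis now shows that the symmetric matrix $C=\mathcal S(\Delta^\top\Delta)-I$ satisfies $-I\le C\le I$. We can therefore choose the orthonormal families so that $\langle f_i,f'_j\rangle=C_{ij}$. For $i\ne j$,
$$\langle d_i,d_j\rangle=(\Delta^\top\Delta)_{ij}-(b_ib'_j+b_i'b_j)C_{ij}=0,$$
and Lemma 2 applies.

(b) Choose the two families orthogonal to each other. The Gram matrix of the $d_x$ is $\Gamma=\Delta^\top\Delta+B^2+B'^2$. Its diagonal part $H$ satisfies
$$\Gamma\le2(B^2+B'^2)\le2H .$$
In a new orthogonal summand, choose vectors $\zeta_x$ with Gram matrix $(2H-\Gamma)/4$. Then $\|\zeta_x\|^2=\|d_x\|^2/4$, so $\chi_x=\frac12(\psi_x+\psi_x')+\zeta_x$ is a unit vector. In each of the steps $\psi_x\to\chi_x\to\psi'_x$, the differences $\frac12d_x\pm\zeta_x$ have the diagonal Gram matrix $H/2$. Apply Lemma 2 twice. ∎

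### B.2 Discretizing a path

The hypothesis of (ii) forces $N\ge17$. Set $R=N-4$ and $\delta=2/(R+2)$, and define $v\ge0$ on $[0,1]$ by
$$v(t)^2=(R+1)(R+2)\sqrt{\frac{(t-\delta)_+(1-t-\delta)_+}{t(1-t)}}\,.$$
Since $q^{1/4}\ge q$ for $q\in[0,1]$,
$$v(t)\ge(R+1)\Big[1-\min\Big\{1,\frac\delta t\Big\}-\min\Big\{1,\frac\delta{1-t}\Big\}\Big].$$
It follows that
$$\int_0^1v\ge R+1-4\Big(1+\ln\frac{R+2}2\Big)\ge N-4\ln N-5 .$$
After prolonging the given path, we may thus parametrize it on $[0,1]$ so that Eq. (A.1) holds with this $v$.

Let $g_n(t)=\binom Rnt^n(1-t)^{R-n}$. For $1\le n\le R$, let $h_n=ng_n/t$, which is a beta probability density. Note that $h_{n+1}=(R-n)g_n/(1-t)$. Define the configurations
$$A^{(0)}=A(0),\qquad A^{(n)}=\int_0^1h_nA\,dt\quad(1\le n\le R),\qquad A^{(R+1)}=A(1).$$
Integration by parts gives
$$\Delta^{(n)}:=A^{(n+1)}-A^{(n)}=\int_0^1g_n\dot A\,dt\qquad(0\le n\le R).$$

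Write $F$ for $F(A(t))$. Concavity gives $F(A^{(n)})\ge\int h_nF$ for $1\le n\le R$. For any vector $\xi$ we have $\|\dot A\xi\|\le2v\sqrt{\xi^\top F\xi}$. Cauchy–Schwarz therefore gives, for every positive weight $k(t)$,
$$\Delta^{(n)\top}\Delta^{(n)}\le4\Big(\int\frac{g_n^2v^2}k\Big)\int kF . \tag{B.1}$$

**Interior steps.** For $1\le n\le R-1$, take $k=\sqrt{h_nh_{n+1}}$. Applying Cauchy–Schwarz to each diagonal entry gives
$$\int kF\le F(A^{(n)})^{1/2}F(A^{(n+1)})^{1/2}.$$
The other factor in Eq. (B.1) is
$$\int\frac{g_n^2v^2}k=\frac{R+2}{\sqrt{n(R-n)}}\ \mathbb E\sqrt{(t-\delta)_+(1-t-\delta)_+}\,, \tag{B.2}$$
where $t$ has density $(R+1)g_n$. This is the law of the $(n+1)$-th smallest of $R+1$ independent uniform points. Hence $\mathbb Et=(n+1)/(R+2)$, and $\mathbb E\min\{t,\delta\}$ increases with $n$.

For $n=1$ we have $\mathbb Et=\delta$ and $\mathbb Et^2\le\frac32\delta^2$. The inequality $\min\{t,\delta\}\ge t-t^2/(4\delta)$ then gives $\mathbb E\min\{t,\delta\}\ge\delta/2=1/(R+2)$. Consequently, for all $1\le n\le R-1$,
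$$\mathbb E(t-\delta)_+\le\frac n{R+2},\qquad\mathbb E(1-t-\delta)_+\le\frac{R-n}{R+2},$$
the second bound following by symmetry. By Cauchy–Schwarz, the quantity (B.2) is at most one. Lemma 3(a) therefore performs each interior step with one query.

**End steps.** For $n=0$, take $k=h_1=R(1-t)^{R-1}$. Since $v$ vanishes on $[0,\delta]$ and $v^2\le(R+1)(R+2)$,
$$\int\frac{g_0^2v^2}{h_1}\le\frac{R+1}R(1-\delta)^{R+2}\le\frac{R+1}Re^{-2}\le\frac14 .$$
Thus $\Delta^{(0)\top}\Delta^{(0)}\le F(A^{(1)})$, and Lemma 3(b) applies. The step $n=R$ is symmetric.

**Output.** Holding the blank configuration $A(0)$ costs nothing. After $1+2+(R-1)+2=N$ queries, the network holds $A(1)$. Bring the state to the form (1) and measure it. On an outcome $y$ in the first branch, answer $y$. On the outcome $x$ in the second branch, answer $y$ with probability proportional to $P(y|x)-A_{yx}(1)^2$. The output distribution is exactly $P$. This proves (ii).

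Finally, the lower bound in Eq. (3) follows from (i), the case $Q(P)=0$ being trivial. For the upper bound, take $N=\lceil T+4\ln(T+2)+16\rceil$. Then $N\le10(T+2)$, so $N-4\ln N-5>T$, and (ii) applies. ∎

## Appendix C. Proof of Corollary 2

**Lemma 4.** *Let $W$ be a $K\times K'$ matrix with non-negative entries, column sums $1$ and row sums $K'/K$. If $A$ is a search path of duration $T$, then $AW$ can be run as a search path of duration $T\sqrt{K'/K}$. Moreover, $(AW)_{yx'}^2\le\sum_xW_{xx'}A_{yx}^2$.*

*Proof.* The columns of $AW$ are convex combinations of those of $A$. This gives the last claim and shows that $A(0)W$ is blank. By Eq. (2), Cauchy–Schwarz and concavity,
$$\|\dot AW\xi\|^2\le4\sum_xF(A)_{xx}(W\xi)_x^2\le4\frac{K'}K\sum_{x,x'}F(A)_{xx}W_{xx'}\xi_{x'}^2\le4\frac{K'}K\,\xi^\top F(AW)\xi .$$
Rescaling time completes the proof. ∎

Apply the lemma first to the matrix that repeats each column $r$ times, and then to the matrix that averages the $r$ copies of each item. This gives $T(P^{(r)})\le\sqrt r\,T(P)$ and the reverse inequality. The estimate of $Q(P^{(r)})$ follows from Eq. (3). ∎

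## Appendix D. Proof of Theorem 2

Both formulas follow from the two claims below. For a regular configuration, let $\beta(\tau)$ denote the square root in Eq. (4).

**Claim 1.** *Every regular $A$ is the endpoint of a search path of duration $\sqrt K\,\Theta(A)$.*

Take a singular value decomposition
$$A/\sqrt K=a_0e_0u^\top+\sum_{k\ge1}a_ke_ku_k^\top,$$
omitting the terms with $k\ge1$ and $a_k=0$. If $a_0=0$, let $e_0$ be the uniform unit vector on $\mathsf Y$. It is orthogonal to the other $e_k$, because $A^\top e_0$ is invariant and hence parallel to $u$. For $0\le\tau\le1-a_0$, put
$$A[\tau]/\sqrt K=(a_0+\tau)e_0u^\top+\sum_{k\ge1}(a_k-\tau)_+e_ku_k^\top .$$
This matrix equals $A$ at $\tau=0$, and is blank at $\tau=1-a_0$.

The matrix $A[\tau]^\top A[\tau]$ commutes with $\mathsf G$, so its diagonal is constant. Hence $F(A[\tau])=\beta(\tau)^2I$. The function $\beta^2-\tau(1-a_0-\tau)$ is concave and non-negative at both endpoints, so $\beta^2\ge\tau(1-a_0-\tau)$. In particular, each $A[\tau]$ is a configuration and $\Theta(A)$ is finite.

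Since $\|dA[\tau]/d\tau\|\le\sqrt K$, Eq. (A.1) holds with $v=\sqrt K/(2\beta)$. Running $\tau$ backwards proves the claim.

**Claim 2.** *For every search path $A(t)$ of duration $T$, there is a regular $\tilde A$ with*
$$\sqrt K\,\Theta(\tilde A)\le T,\qquad\tilde A_{yx}^2\le\frac1{|\mathsf G|}\sum_gA_{gy,gx}(T)^2 .$$

The stacked matrix $\Phi_{(y,g),x}=|\mathsf G|^{-1/2}A_{gy,gx}$ is a search path, because stacking averages both sides of Eq. (2) over the group. Let $e$ be the initial column of $A$. The construction of Lemma 1 produces the path
$$\bar A_{yx}=\frac1{|\mathsf G|\,\bar e_y}\sum_ge_{gy}A_{gy,gx},\qquad\bar e_y=\Big(\frac1{|\mathsf G|}\sum_ge_{gy}^2\Big)^{1/2},$$
with zero rows where $\bar e_y=0$. This path is invariant, and its endpoint obeys the required bound on the entries.

Let $a_0(t)$ and $a_1(t)\ge a_2(t)\ge\cdots$ be the singular values of $\bar A(t)/\sqrt K$, labelled as in Section 4. By transitivity, $F(\bar A)=b^2I$ with $b=(1-\sum_{k\ge0}a_k^2)^{1/2}$. Define
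$$\tau(t)=\frac2{\sqrt K}\int_t^Tb,\qquad s=\tau(0).$$
Eq. (2) says that $\bar A/\sqrt K$ moves in operator norm at speed at most $|\dot\tau|$. By Weyl's inequality, singular values change by at most the operator norm of the perturbation. Applying this on the span of $u$ and on $u^\perp$ separately, we get
$$a_0(t)\ge1-s+\tau(t),\qquad a_k(t)\ge\big(a_k(T)-\tau(t)\big)_+\quad(k\ge1). \tag{D.1}$$
In particular, $a_0(T)\ge1-s$ and $a_k(T)\le s$ for $k\ge1$.

If $s<1$, let $\tilde A=\frac{1-s}{a_0(T)}\bar A(T)$. The prefactor is at most one, and $\tilde A$ is regular with $\tilde a_0=1-s$. Eq. (D.1) gives $b(t)\le\beta(\tau(t))$, where $\beta$ refers to $\tilde A$. Therefore
$$2\Theta(\tilde A)=\int_{\{t:\,b(t)>0\}}\frac{|\dot\tau|}{\beta(\tau(t))}\,dt\le\frac{2T}{\sqrt K}.$$

If $s\ge1$, let $\tilde A=0$. While $\tau\in[s-1,s]$ we have $b^2\le1-(1-s+\tau)^2$. The same substitution gives $T\ge\frac\pi4\sqrt K=\sqrt K\,\Theta(0)$. ∎

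## Appendix E. Minimum loss for the linear score

Here $\ell(x,y)=|x-y|/K^2$. Put $\lambda_K(t)=\mathcal L(t\sqrt K)$.

### E.1 Existence of the limit

Let $I_x=((x-1)/K,\,x/K]$, and define $I'_{x'}$ in the same way for a list of length $K'$. Apply Lemma 4 with $W_{xx'}=K'|I_x\cap I'_{x'}|$. Then use Lemma 1 to replace each answer $y$ by $\lceil yK'/K\rceil$. The rescaled item and the rescaled answer each move by at most $1/\min\{K,K'\}$. Exchanging the roles of $K$ and $K'$, we obtain
$$|\lambda_K(t)-\lambda_{K'}(t)|\le\frac2{\min\{K,K'\}} .$$
Each $\lambda_K$ is continuous, since the columns of a search path move at speed at most $2$. Thus $\lambda_K$ converges uniformly to a continuous function $\lambda$, and Corollary 1 gives $L_N\to\lambda(t)$.

### E.2 Lower bounds

Take $K$ even. Replacing $|x-y|$ by the distance on the cycle $\mathbb Z_K$ can only reduce the loss, and makes it invariant. Let $w(j)$ be the cyclic distance from $j$ to $0$, divided by $K$, and let $\mathbb E$ denote the average over $\mathbb Z_K$.

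By Theorem 2, it suffices to bound $\mathbb E[wf^2]$ for regular $A_{yx}=f(y-x)/\sqrt K$ with $\Theta(A)\le t\le\pi/4$. Changing the sign of $f$ if necessary, we have
$$\mathbb Ef^2\le1,\qquad\mathbb Ef=a_0\ge\cos2t,\qquad|\hat f_k|\le1-a_0\quad(k\ne0).$$
The middle inequality follows from $\Theta(A)\ge\frac12\arccos a_0$.

The function $\frac12-w$ is the autocorrelation of the indicator of half the cycle, so $\hat w_k\le0$ for $k\ne0$. Since $\hat w_0=\frac14$ and $w(0)=0$, it follows that $\sum_{k\ne0}|\hat w_k|=\frac14$. Using $f^2\ge a_0^2+2a_0(f-a_0)$ and Parseval's identity,
$$\mathbb E[wf^2]\ge\tfrac14a_0^2-\tfrac12a_0(1-a_0).$$
For small $t$ this yields
$$\lambda(t)\ge\tfrac14\cos2t\,(3\cos2t-2)=\tfrac14-2t^2+O(t^4),$$
which is the lower bound in Eq. (6).

For any $\eta>0$, Cauchy–Schwarz gives $a_0^2\le(\mathbb E[wf^2]+\eta)\,\mathbb E[(w+\eta)^{-1}]$. Letting $K\to\infty$,
$$\lambda\big(\tfrac\pi4-\epsilon\big)\ge\frac{\sin^22\epsilon}{2\ln\big(1+\frac1{2\eta}\big)}-\eta .$$
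The choice $\eta=\epsilon^2/\ln^2(1/\epsilon)$ proves the lower bound in Eq. (7).

### E.3 Upper bounds from weighted search

Let $\gamma\ge0$ be bounded and piecewise continuous on $[0,1]$, with $\int\gamma^2=1$. Put $\gamma_x=(K\int_{I_x}\gamma^2)^{1/2}$, and let $e$ be the basis vector of the answer $\lceil K/2\rceil$. By Cauchy–Schwarz, $A_x(s)=\cos(2s\gamma_x/\sqrt K)\,e$ is a search path. Hence
$$\lambda(t)\le\int_0^1\big|\xi-\tfrac12\big|\cos^2\big(2t\gamma(\xi)\big)\,d\xi . \tag{E.1}$$

First take $\gamma^2=1+\eta(|\xi-\frac12|-\frac14)$. At $\eta=0$, the right-hand side equals $\frac14\cos^22t$ and has derivative $-t\sin(4t)/48$ with respect to $\eta$. This proves Eq. (5).

Next take $\gamma=t^{-1/2}$ on two intervals of length $t/2$ at the ends of $[0,1]$, and $\gamma=0$ elsewhere. The right-hand side becomes
$$\tfrac14-t\big(\tfrac12-\tfrac t4\big)\sin^2(2\sqrt t)=\tfrac14-2t^2+O(t^3).$$
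This completes the proof of Eq. (6).

### E.4 Upper bound near $\pi/4$

Fix a small $a>0$. On $\mathbb Z_{2K}$, with cyclic distance $\|j\|$ from zero, define
$$q(j)=\frac1{Z_K\,(\|j\|/K+a^2)},$$
where $Z_K$ is fixed by $\sum_jq(j)=K$. Then $Z_K\to Z:=2\ln(1+a^{-2})$. The $K\times K$ matrix
$$S_{yx}=\frac{q(x-y)+q(x+y-1)}K$$
is symmetric and doubly stochastic, because for fixed $x$ the two arguments together run once through $\mathbb Z_{2K}$. In particular, $\|S-2uu^\top\|\le1$.

Follow Grover's path from $\sqrt K\,uu^\top$ to $2a\sqrt K\,uu^\top$, and then the straight segment to $a\sqrt K\,S$. Since $S_{yx}\le2/(KZ_Ka^2)$, the squared column norms on this segment are at most $r_K=\max\{4a^2,2/Z_K\}$. The whole path can therefore be run in time $t_K\sqrt K$, where
$$t_K=\frac12\arccos2a+\frac a{2\sqrt{1-r_K}} .$$
Thus $t_K\to\frac\pi4-\epsilon(a)$, where $\epsilon(a)$ is continuous and $\epsilon(a)=(\frac12+o(1))a$ as $a\to0$.

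As $K\to\infty$, the loss at the endpoint converges to
$$\frac{a^2}{Z^2}\iint_{[0,1]^2}|\xi-\xi'|\Big(\frac1{|\xi-\xi'|+a^2}+\frac1{\sigma+a^2}\Big)^2d\xi\,d\xi',$$
where $\sigma=\min\{\xi+\xi',\,2-\xi-\xi'\}\ge|\xi-\xi'|$. The integrand is at most $(|\xi-\xi'|+a^2)^{-1}+3/\sigma$, whose integral is at most $Z+6$. Therefore
$$\lambda\big(\tfrac\pi4-\epsilon(a)\big)\le\frac{a^2(Z+6)}{Z^2}=(1+o(1))\,\frac{a^2}{4\ln(1/a)} .$$
Substituting $a=(2+o(1))\epsilon$ completes the proof of Eq. (7). ∎

## Appendix F. Query cost for blocks and windows

**Blocks.** Let $\mathsf G$ be the group of permutations preserving the partition. An invariant configuration supported on the correct answers has $a_0=\dots=a_{m-1}=a$, and its other singular values vanish. It is a regular configuration exactly when $a\le\min\{\frac12,m^{-1/2}\}$. Evaluating Eq. (4) gives
$$2\Theta=\arccos2a+\frac1{\sqrt m}\bigg[\arctan\frac{(m-2)a}{\sqrt{m(1-ma^2)}}+\arctan\frac{2a}{\sqrt{m(1-4a^2)}}\bigg],$$
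with derivative
$$2\frac{d\Theta}{da}=\frac1{m-4(m-1)a^2}\bigg[\frac{m-2}{\sqrt{1-ma^2}}-2(m-1)\sqrt{1-4a^2}\bigg].$$
The last bracket increases with $a$ and vanishes at
$$a_*=\sqrt{\frac{3m-4}{4m(m-1)}}\,.$$
At this point the two arctangents sum to $\arccos\frac{m-2}{2(m-1)}$, so the minimum of $\Theta$ is $c_m$. Theorems 1 and 2 give the first statement of Proposition 2.

**Windows.** Let $\mathsf G=\mathbb Z_K$, and let $P(\cdot|x)$ be uniform over the $K/m$ windows containing $x$. Put $A_{yx}=a_*m/\sqrt K$ when window $y$ contains $x$, and $A_{yx}=0$ otherwise. Then $A_{yx}^2\le P(y|x)$, and
$$a_0=a_*,\qquad\sum_{k\ge1}a_k^2=(m-1)a_*^2,\qquad a_k=a_*\,\frac{m\,|\sin(\pi k/m)|}{K\sin(\pi k/K)}\quad(k\ge1).$$

For $m\le k\le K/2$, the ratio $a_k/a_*$ is at most $\frac12$. For $1\le k<m$, it tends to $\sin(\pi k/m)/(\pi k/m)<1$. Since $a_{K-k}=a_k$, there is a $\mu<1$, depending only on $m$, such that $a_k\le\mu a_*$ for all $k\ge1$ and all large $K$. Thus $A$ is regular, and
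$$\sum_{k\ge1}(a_k-\tau)_+^2\le\Big(1-\frac\tau{\mu a_*}\Big)_+^2\sum_{k\ge1}a_k^2=(m-1)\Big(a_*-\frac\tau\mu\Big)_+^2 .$$
For $0<\tau<a_*$, the right-hand side is strictly smaller than the corresponding term $(m-1)(a_*-\tau)^2$ for blocks. Inserting it in Eq. (4) gives $\Theta(A)\le c_m'$, with $c'_m<c_m$ independent of $K$. Theorems 1 and 2 now give the second statement. ∎
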